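# Robust Entropies and the Joint Range of Asymptotic Complexities of Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper determines all the values that the asymptotic complexities of a language can take simultaneously. Asymptotic complexity is the least long-run average loss a prediction strategy can guarantee on the language. Kalnishkan, Vyugin, and Vovk described the tuples of complexities of one fixed type w.r.t. weakly mixable games with finitely many outcomes. We drop mixability, allow arbitrary outcome spaces, and describe the joint range of all the types: upper and lower, uniform and non-uniform, and, for finitely many outcomes, non-effective, effective, and polynomial-time. The place of generalised entropy is taken by the minimax conditional entropy of a set of distributions. As an application we find all relations between predictability, deterministic predictability, and dimension.

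## 1 Introduction

A learner reads a sequence of outcomes and predicts each of them before it is revealed. A game specifies the permitted predictions and the loss the learner pays for them. If the sequence is known to belong to a language $L$, the best guarantee on the long-run loss per outcome is called the asymptotic complexity of $L$.

There are twelve versions of this notion. We may use the upper or the lower limit, take the worst case over $L$ before or after the limit, and allow all strategies, computable ones, or polynomial-time ones. For the logarithmic loss the resulting quantities include Hausdorff and packing dimensions and their resource-bounded counterparts [Hit03, AHLM07].

Fortnow and Lutz [FL05] found tight bounds between dimension and predictability, which corresponds to the absolute loss. Kalnishkan, Vyugin, and Vovk [KVV14, Theorem 6] generalised this to any $K$ weakly mixable games on a finite outcome space. They showed that the $K$-tuples of complexities of one fixed type fill a closure of the convex hull of the tuples of generalised entropies. The closure is under maxima for upper complexities, and under maxima and minima for lower ones. To our knowledge this is the strongest earlier result on the problem.

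Two limitations are pointed out in [KVV14, Section 4.1]. The description is false without weak mixability, even for the game that counts the mistakes of a deterministic predictor. It also fails for tuples that combine upper and lower complexities. Besides, the effective versions need effective mixability, and the three computational models are treated separately.

In this paper we remove these limitations. The main theorem goes beyond [KVV14] in four ways.

1. It needs no convexity and no mixability, effective or otherwise.
2. In the non-effective case the outcome and prediction spaces are arbitrary sets. All bounded loss functions are covered, as well as all games of [KVV14].
3. It describes upper, lower, uniform, and non-uniform complexities jointly.
4. Each game may have its own computational model. In particular, we obtain the joint range of all $12K$ complexities w.r.t. $K$ polynomial-time computable games.

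The answer is given in terms of one convex set. We describe this set both through entropies and by linear inequalities that involve a single round of prediction.

Several ingredients come from elsewhere. The minimax expected loss over a set of distributions is studied in [GD04], and its conditional version in [FT16]. Linear inequalities between games were used for predictive complexity in [Kal02]. Our hard sequences are produced by Blackwell's approachability strategy [Bla56], which is known not to need a minimax theorem [Tel11]. Sets with prescribed Hausdorff, packing, and box dimensions are built in [Spe98, MO18]. Like [MO18], we alternate regimes over rapidly growing intervals and keep the set closed by confining exceptional behaviour to a limited range of scales.

The device that replaces mixability is as follows. The adversary who defeats a strategy in one game writes into the sequence, at a negligible cost, instructions for playing well in all the games.

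Sections 2 and 3 contain the definitions. The main theorem is stated and discussed in Section 4 and proved in Section 5. Section 6 applies it to predictability and dimension. A lemma on rounding is proved in the appendix.

## 2 Preliminaries

Inequalities, maxima, minima, and limits of vectors are understood componentwise. We write $|a|_1=\sum_k|a_k|$ and put $0\cdot\infty=0$.

### 2.1 Games, Strategies, and Losses

The *outcome space* $\Omega$ is any set with at least two elements; we name two of them $0$ and $1$. The sets of finite and infinite sequences of outcomes are $\Omega^*$ and $\Omega^\infty$, and $\boldsymbol x|_n$ is the prefix of $\boldsymbol x$ of length $n$.

A *game* $\mathfrak G=\langle\Omega,\Gamma,\lambda\rangle$ has a nonempty set of predictions $\Gamma$ and a loss function $\lambda:\Omega\times\Gamma\to[0,+\infty]$. A *strategy* is a map $\mathfrak A:\Omega^*\to\Gamma$, and
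$$\mathrm{Loss}_{\mathfrak A}(x_1\ldots x_n)=\sum_{p=1}^n\lambda\bigl(x_p,\mathfrak A(x_1\ldots x_{p-1})\bigr).$$

A prediction $\gamma$ is *bounded* if $\sup_\omega\lambda(\omega,\gamma)<\infty$. We say that $\gamma'$ *$\varepsilon$-dominates* $\gamma$ if $\lambda(\omega,\gamma')\le\lambda(\omega,\gamma)+\varepsilon$ for all $\omega$. A set $N\subseteq\Gamma$ is an *$\varepsilon$-net* if $\lambda$ is bounded on $\Omega\times N$ and every prediction is $\varepsilon$-dominated by an element of $N$. A net may be infinite. A game is *tame* if it has an $\varepsilon$-net for every $\varepsilon>0$. Every game with a bounded loss function is tame.

We call the games of [KVV14] *standard*. In these $\Omega$ is finite, $\Gamma$ is compact, $\lambda$ is continuous, and bounded predictions are dense in $\Gamma$. A standard game is *convex* if its set of finite superpredictions
$$\{\xi\in\mathbb R^\Omega\mid \lambda(\cdot,\gamma)\le\xi\text{ for some }\gamma\in\Gamma\}$$
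is convex. By [KV08, Theorem 7] this is equivalent to weak mixability.

### 2.2 Levels and Environments

We use the computational model of [KVV14, Section 3.2]. A standard game is *(polynomial-time) computable* if $\Gamma$ lies in a Euclidean space, (polynomial-time) computable points are dense in it, and $e^{-\lambda}$ is (polynomial-time) computable. A strategy is (polynomial-time) computable if $\mathfrak A(\boldsymbol x)$ can be calculated to within $2^{-l}$ (in time polynomial in $l$ and the length of $\boldsymbol x$).

Polynomial-time computable objects are said to be of *level* 1, computable objects of level 2, and all objects of level 3. An *environment* is a pair $(\mathfrak G,c)$ of one of the following kinds:

- $c=1$ and $\mathfrak G$ is polynomial-time computable;
- $c=2$ and $\mathfrak G$ is computable;
- $c=3$ and $\mathfrak G$ is tame.

The *strategies of the environment* are the strategies of level $c$.

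**Lemma 1.** *Standard games are tame, and so are all games with finite $\Omega$ and finite-valued $\lambda$.*

*For every environment $(\mathfrak G,c)$ and $\varepsilon>0$ there is an $\varepsilon$-net $N^\varepsilon$ with the following properties. It consists of points of level $c$ and is finite if $\Omega$ is finite. For every strategy $\mathfrak A$ of level $c$ there is a map $\mathfrak A^\varepsilon:\Omega^*\to N^\varepsilon$ of level $c$ such that $\mathfrak A^\varepsilon(\boldsymbol x)$ $\varepsilon$-dominates $\mathfrak A(\boldsymbol x)$ for all $\boldsymbol x$.*

Here and below, computing a map into a finite net means computing the number of an element. The lemma is a variant of [KVV14, Lemma 57] and is proved in Appendix A.

From now on we fix environments $(\mathfrak G_k,c_k)$, $k=1,\ldots,K$, where $\mathfrak G_k=\langle\Omega,\Gamma_k,\lambda_k\rangle$. The same game may occur at several levels. We also fix their nets $N_k^\varepsilon$ and put $\mathbf N^\varepsilon=N_1^\varepsilon\times\cdots\times N_K^\varepsilon$. Note that if some $c_k<3$, then $\Omega$ and all the nets are finite.

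### 2.3 Robust Entropies

A *source* $\mathcal C$ is a nonempty set of finitely supported distributions on $\Sigma^3\times\Omega$, where $\Sigma$ is a finite set that may depend on the source. We think of a point $(\sigma_1,\sigma_2,\sigma_3,\omega)$ as three *signals* followed by an outcome. A learner of level $c$ sees the first $c$ signals. The *robust entropy* of $\mathcal C$ in the $k$th environment is
$$H_k(\mathcal C)=\inf_{\delta:\Sigma^{c_k}\to\Gamma_k}\ \sup_{P\in\mathcal C}\ \mathbf E_P\,\lambda_k\bigl(\omega,\delta(\sigma_1,\ldots,\sigma_{c_k})\bigr).$$
We call the maps $\delta$ *rules*. When all levels are equal, one signal suffices.

The *robust entropy set* $\mathcal R\subseteq\mathbb R^K$ is the topological closure of the set of vectors $H(\mathcal C)=(H_1(\mathcal C),\ldots,H_K(\mathcal C))$. It is compact, because $0\le H_k\le\inf_\gamma\sup_\omega\lambda_k(\omega,\gamma)<\infty$.

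For standard games, a single distribution $p$ with constant signals gives the *generalised entropy* $H_k(p)=\inf_\gamma\mathbf E_p\lambda_k(\omega,\gamma)$. The *entropy hull* of [KVV14] is the convex hull of the vectors $H(p)$.

### 2.4 Transfer Functions

Say that $k$ is *visible* from $j$ if $c_k\le c_j$, and *hidden* from $j$ otherwise. For a tuple $g=(g_1,\ldots,g_K)$ of bounded predictions $g_k\in\Gamma_k$ define $\mu^j(\omega,g)\in\mathbb R^K$ by
$$\mu^j_k(\omega,g)=\begin{cases}\lambda_k(\omega,g_k)&\text{if $k$ is visible from $j$},\\ \inf_{\gamma\in\Gamma_k}\lambda_k(\omega,\gamma)&\text{if $k$ is hidden from $j$}.\end{cases}$$
The *transfer function* of the $j$th environment is
$$B_j(a)=\sup_g\ \inf_{\gamma\in\Gamma_j}\ \sup_{\omega\in\Omega}\ \bigl(\lambda_j(\omega,\gamma)-a\cdot\mu^j(\omega,g)\bigr),\qquad a\in[0,\infty)^K. \tag{1}$$
It is finite, since bounded predictions exist. It measures by how much a learner who knows the visible predictions may have to exceed the $a$-weighted sum of the losses in one round.

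### 2.5 Lattices and Frames

A subset of $\mathbb R^K$ is an *upper subsemilattice* if it is closed under the maximum of two points, and a *sublattice* if it is also closed under the minimum. The *upper $\le$-closure* of a set is the least upper subsemilattice containing it, and its *$\le$-closure* is the least sublattice containing it.

A pair of vectors $(U,V)$ is a *frame* of $\mathcal R$ if $U=\max F$ and $V=\min F$ for some nonempty finite $F\subseteq\mathcal R$. In other words, $U$ and $V$ are the top and bottom corners of the bounding box of $F$.

## 3 Asymptotic Complexities

The following definitions are those of [KVV14], with suprema in place of maxima. In each of them $\mathfrak A$ ranges over the strategies of the $k$th environment.

Let $L\subseteq\Omega^*$ contain strings of infinitely many lengths. Its *upper* and *lower* complexities are
$$\overline{\mathrm{AC}}_k(L)=\inf_{\mathfrak A}\limsup_{n}\sup_{\boldsymbol x\in L\cap\Omega^n}\frac{\mathrm{Loss}_{\mathfrak A}(\boldsymbol x)}n,\qquad
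\underline{\mathrm{AC}}_k(L)=\inf_{\mathfrak A}\liminf_{n}\sup_{\boldsymbol x\in L\cap\Omega^n}\frac{\mathrm{Loss}_{\mathfrak A}(\boldsymbol x)}n,$$
where $n$ runs over the lengths present in $L$.

The *uniform* complexities of a nonempty $L\subseteq\Omega^\infty$ are the complexities of its set of prefixes, and are denoted in the same way. Its *non-uniform* complexities are
$$\overline{\overline{\mathrm{AC}}}_k(L)=\inf_{\mathfrak A}\sup_{\boldsymbol x\in L}\limsup_{n}\frac{\mathrm{Loss}_{\mathfrak A}(\boldsymbol x|_n)}n,\qquad
\underline{\underline{\mathrm{AC}}}_k(L)=\inf_{\mathfrak A}\sup_{\boldsymbol x\in L}\liminf_{n}\frac{\mathrm{Loss}_{\mathfrak A}(\boldsymbol x|_n)}n.$$

All these numbers are finite. Without the subscript $k$ the symbols denote vectors in $\mathbb R^K$. Levels 3, 2, and 1 give the complexities written as AC, ACE, and ACP in [KVV14].

## 4 The Main Result and Discussion

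### 4.1 The Main Theorem

**Theorem 2.** *Let $\mathcal R$ be the robust entropy set of $K\ge1$ environments with the same outcome space $\Omega$.*

1. *The set $\mathcal R$ is a compact convex upper subsemilattice, and*
$$\mathcal R=\{z\in\mathbb R^K\mid z_j\le a\cdot z+B_j(a)\text{ for all $j$ and all }a\in[0,\infty)^K\}.\tag{2}$$

2. *Let $U,V,u,v\in\mathbb R^K$. A nonempty language $L\subseteq\Omega^\infty$ with*
$$\overline{\mathrm{AC}}(L)=U,\quad\underline{\mathrm{AC}}(L)=V,\quad\overline{\overline{\mathrm{AC}}}(L)=u,\quad\underline{\underline{\mathrm{AC}}}(L)=v$$
*exists if and only if $(U,V)$ and $(u,v)$ are frames of $\mathcal R$, $u\le U$, and $v\le V$. The language can be chosen closed in the product of discrete topologies.*

3. *A language $L\subseteq\Omega^*$ with $\overline{\mathrm{AC}}(L)=U$ and $\underline{\mathrm{AC}}(L)=V$ exists if and only if $(U,V)$ is a frame of $\mathcal R$.*

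The proof is given in Section 5. For complexities of a single type the theorem takes the following form.

**Corollary 3.** *For each kind of upper complexity (of finite strings, uniform, or non-uniform), the set of vectors of complexities of languages is $\mathcal R$. For each kind of lower complexity it is the $\le$-closure of $\mathcal R$.*

*Proof.* We may take $(u,v)=(U,V)$ in the theorem, so every frame occurs. The first components of frames form $\mathcal R$. The second components are the finite minima of points of $\mathcal R$. They form a sublattice because
$$\max(\min F,\min F')=\min\{\max(z,z')\mid z\in F,\ z'\in F'\}.\qquad\square$$

### 4.2 Convex and Non-convex Games

Theorem 6 of [KVV14] follows from Corollary 3 and the next proposition. We see, in particular, that its effective mixability assumptions are redundant.

**Proposition 4.** *If all the games are standard and all levels are equal, then $\mathcal R$ contains the entropy hull. If the games are also convex, then $\mathcal R$ is the upper $\le$-closure of the entropy hull.*

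*Proof.* Let $\sigma$ be the tuple of observed signals. For a single distribution $P$ we have $H(\{P\})=\sum_\sigma P(\sigma)H(P(\cdot\mid\sigma))$. These vectors form exactly the entropy hull. Hence $\mathcal R$ contains the hull and its upper $\le$-closure.

Let the games be convex, and let $\mathcal C'$ be the closed convex hull of a source $\mathcal C$. By tameness, the infimum defining $H_k(\mathcal C)$ may be taken over families of finite superpredictions indexed by $\sigma$. These families form a convex set, the expected loss is bilinear, and $\mathcal C'$ is convex and compact. The minimax theorem [Sio58] gives
$$H_k(\mathcal C)=\max_{P\in\mathcal C'}H_k(\{P\}).$$
Thus $H(\mathcal C)$ is the maximum of $K$ points of the hull. It remains to recall that the upper $\le$-closure of the hull is compact [KVV14, Corollary 22]. $\square$

**Remark 5.** For convex games of equal levels the signals only produce convex combinations. In general they do more. Take three outcomes and two games of level 3 with two predictions each. Let the loss vectors be $(0,2,6)$ and $(4,4,4)$ in $\mathfrak G_1$, and $(1,0,4)$ and $(0,3,4)$ in $\mathfrak G_2$.

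Let $z=H(\mathcal C)$ for a source with constant signals. If the second prediction is optimal in $\mathfrak G_1$, then $z_1=4\ge z_2$. If the first is optimal, comparing loss vectors gives $z_2\le1+z_1/2$ and $z_2\le3z_1/2$. In both cases $6z_2\le4+5z_1$. This inequality defines a closed convex sublattice.

Now let the signal tell whether the third outcome will occur, and let $\mathcal C$ consist of the distributions $(2/3,0,1/3)$ and $(1/3,2/3,0)$. Then $z_1\le4/3$ and $z_2\ge2$, so the inequality fails. Therefore convex and lattice closures cannot replace the signals.

**Remark 6.** Tameness cannot simply be omitted. Let $\Omega=\{0,1\}$. In $\mathfrak G_1$ the learner guesses the outcome and pays $0$ if right and $+\infty$ if wrong. The games $\mathfrak G_2$ and $\mathfrak G_3$ have one prediction each, with losses $\omega$ and $1-\omega$.

Two point masses with signals revealing the outcome give $(0,1,1)\in\mathcal R$. However, a language $L\subseteq\Omega^\infty$ of finite complexity in $\mathfrak G_1$ consists of one sequence. Its lower complexities in $\mathfrak G_2$ and $\mathfrak G_3$ then sum to at most 1.

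## 5 Proof of the Main Theorem

Section 5.1 contains two lemmas about one round of prediction, one for the learner and one for the adversary. They yield Part 1 in Section 5.2. In Section 5.3 we show that the conditions of Parts 2 and 3 are necessary, and in Section 5.4 that they are sufficient.

For $y\in\mathbb R^K$ put
$$\Psi_j(y)=\inf_{a\ge0}\bigl(a\cdot y+B_j(a)\bigr).$$

### 5.1 Translation and Response Lemmas

**Lemma 7.** *For all $j$, $a\ge0$, and $\varepsilon>0$ there is a map $T:\mathbf N^\varepsilon\to N_j^\varepsilon$, depending only on the coordinates visible from $j$, such that for all $\omega$ and $g$*
$$\lambda_j(\omega,T(g))\le\sum_ka_k\lambda_k(\omega,g_k)+B_j(a)+2\varepsilon.$$

*Proof.* The function $\mu^j(\cdot,g)$ depends only on the visible coordinates of $g$. Given them, choose $\gamma$ within $\varepsilon$ of the infimum in (1), and let $T(g)\in N_j^\varepsilon$ $\varepsilon$-dominate it. Then use $\mu_k^j(\omega,g)\le\lambda_k(\omega,g_k)$. $\square$

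A *response* for $j$ and $\varepsilon$ is a map
$$\rho:N_j^\varepsilon\to\Omega\times\mathbf N^\varepsilon,\qquad\gamma\mapsto(\omega^\rho(\gamma),g^\rho(\gamma)),$$
such that $g_k^\rho$ is constant for every $k$ visible from $j$. Thus the adversary commits to the visible predictions first, and chooses the outcome and the hidden predictions after seeing $\gamma$.

Given $t\in\mathbb R$ and $y\in\mathbb R^K$, define $r(\rho,\gamma)\in\mathbb R^{K+1}$ by
$$r_0=t-\lambda_j(\omega^\rho(\gamma),\gamma),\qquad r_k=\lambda_k(\omega^\rho(\gamma),g_k^\rho(\gamma))-y_k\quad(k=1,\ldots,K).\tag{3}$$
The adversary would like all these coordinates to be non-positive on average.

**Lemma 8.** *Let $t\le\Psi_j(y)$ and $\varepsilon>0$. There is a finite set $\Phi$ of responses such that for every $w\in[0,\infty)^{K+1}$ some $\rho\in\Phi$ satisfies*
$$w\cdot r(\rho,\gamma)\le2\varepsilon|w|_1\quad\text{for all }\gamma\in N_j^\varepsilon.$$

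*Proof.* By homogeneity it suffices to consider $|w|_1=1$. Losses are bounded on nets, so some $C>0$ bounds the absolute values of the coordinates (3) for all $\rho$ and $\gamma$. Choose a finite set $W$ of strictly positive probability vectors such that every probability vector is within $\ell_1$-distance $\varepsilon/C$ of $W$. It is enough to find, for each $w\in W$, a response with $w\cdot r(\rho,\gamma)\le\varepsilon$ for all $\gamma$.

Put $a_k=w_k/w_0$. We have $B_j(a)\ge t-a\cdot y$. By (1) there is a tuple $g'$ such that every $\gamma\in N_j^\varepsilon$ has an outcome $\omega=\omega^\rho(\gamma)$ with
$$\lambda_j(\omega,\gamma)-a\cdot\mu^j(\omega,g')>t-a\cdot y-\varepsilon.$$
For visible $k$ let $g_k^\rho$ be a fixed element of $N_k^\varepsilon$ that $\varepsilon$-dominates $g'_k$. If $k$ is hidden, then $c_j<3$ and the nets are finite; let $g_k^\rho(\gamma)$ minimise $\lambda_k(\omega,\cdot)$ over $N_k^\varepsilon$. In both cases $\lambda_k(\omega,g^\rho_k(\gamma))\le\mu_k^j(\omega,g')+\varepsilon$. Therefore
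$$w\cdot r(\rho,\gamma)\le w_0(\varepsilon+\varepsilon|a|_1)=\varepsilon.\qquad\square$$

### 5.2 The Shape of the Robust Entropy Set

**Lemma 9.** *If $t\le\Psi_j(y)$, then there is $z\in\mathcal R$ with $z\le y$ and $z_j\ge t$.*

*Proof.* Take $\varepsilon>0$ and $\Phi$ from Lemma 8. With a pair $(\rho,\gamma)\in\Phi\times N_j^\varepsilon$ associate the outcome $\omega^\rho(\gamma)$ and the signals
$$\sigma_c=\rho\quad(c\le c_j),\qquad\sigma_c=(\rho,\gamma)\quad(c>c_j).$$
There are finitely many signal values, because the second kind occurs only when the nets are finite. Consider the finitely supported distributions on pairs under which $\mathbf Er_k<3\varepsilon$ for $k=1,\ldots,K$. Let $\mathcal C$ be the set of distributions of signals and outcomes they induce.

On these points a rule $\delta$ for the $j$th environment is a function of $\rho$ alone. Let $\gamma_\rho\in N_j^\varepsilon$ $\varepsilon$-dominate its value at $\rho$. The convex hull of the vectors $r(\rho,\gamma_\rho)$, $\rho\in\Phi$, meets $(-\infty,3\varepsilon)^{K+1}$. Otherwise a separating hyperplane would give a probability vector $w$ with $w\cdot r(\rho,\gamma_\rho)\ge3\varepsilon$ for all $\rho$, contrary to Lemma 8.

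Hence $\mathcal C$ contains a distribution under which the expected loss of $\delta$ is at least $t-4\varepsilon$. Thus $\mathcal C$ is nonempty and $H_j(\mathcal C)\ge t-4\varepsilon$.

For every $k$ the prediction $g_k^\rho(\gamma)$ is determined by $\sigma_{c_k}$. Using it as a rule gives $H_k(\mathcal C)\le y_k+3\varepsilon$. Now let $\varepsilon\to0$ and use the compactness of $\mathcal R$. $\square$

We can now prove Part 1 of the theorem.

Given two sources, rename the signals so that their sets of values are disjoint. A rule can then be chosen separately for each source, so $H(\mathcal C\cup\mathcal C')=\max(H(\mathcal C),H(\mathcal C'))$. By continuity of the maximum, $\mathcal R$ is an upper subsemilattice.

Let $z=H(\mathcal C)$. For each $k$ choose a rule $\delta_k$ with values in $N_k^\varepsilon$ whose expected loss is at most $z_k+2\varepsilon$ under all $P\in\mathcal C$. With $T$ from Lemma 7, the prediction $T(\delta_1,\ldots,\delta_K)$ depends only on the first $c_j$ signals. Taking expectations yields
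$$z_j\le a\cdot z+B_j(a)+2\varepsilon(1+|a|_1).$$
Letting $\varepsilon\to0$ and passing to the closure, we see that all points of $\mathcal R$ satisfy the inequalities in (2).

Conversely, suppose that $z_j\le\Psi_j(z)$ for all $j$. Lemma 9 gives, for each $j$, a point of $\mathcal R$ that does not exceed $z$ and agrees with it in coordinate $j$. The maximum of these points is $z$, so $z\in\mathcal R$. This proves (2), and convexity follows.

### 5.3 Bounds for the Tuples of Complexities

The inequalities $u\le U$ and $v\le V$ are immediate from the definitions. It remains to show that the upper and lower complexity vectors of any one kind (of finite strings, uniform, or non-uniform) form a frame. In this subsection we denote them by $U$ and $V$ whatever the kind.

Take strategies $\mathfrak A_k$ of the respective environments and $T$ from Lemma 7. The strategy
$$\mathfrak S(\boldsymbol x)=T(\mathfrak A_1^\varepsilon(\boldsymbol x),\ldots,\mathfrak A_K^\varepsilon(\boldsymbol x))$$
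is of level $c_j$. Indeed, if $c_j<3$, it applies a finite table to maps of level at most $c_j$. For all $\boldsymbol x$ of length $n\ge1$ we have
$$\frac{\mathrm{Loss}_{\mathfrak S}(\boldsymbol x)}n\le\sum_ka_k\frac{\mathrm{Loss}_{\mathfrak A_k}(\boldsymbol x)}n+B_j(a)+\varepsilon(2+|a|_1).\tag{4}$$

Suprema and upper limits are subadditive. Choosing each $\mathfrak A_k$ within $\varepsilon$ of the infimum $U_k$ and letting $\varepsilon\to0$, we get $U_j\le a\cdot U+B_j(a)$. By (2), $U\in\mathcal R$.

Fix $i$, and let $y$ be $U$ with its $i$th coordinate replaced by $V_i$. Choose $\mathfrak A_i$ within $\varepsilon$ of the infimum $V_i$, and the other strategies as before. For non-negative sequences,
$$\liminf(\alpha_n+\beta_n)\le\liminf\alpha_n+\limsup\beta_n.$$
Apply this to (4), after taking suprema over the language in the first two cases and along each sequence in the non-uniform case. We get $V_j\le\Psi_j(y)$ for all $j$.

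By Lemma 9, for each $j$ there is a point of $\mathcal R$ not exceeding $y$ whose $j$th coordinate is at least $V_j$. The maximum $z^{(i)}\in\mathcal R$ of these points satisfies $V\le z^{(i)}\le y\le U$. In particular, its $i$th coordinate is $V_i$. The set $F=\{U,z^{(1)},\ldots,z^{(K)}\}$ shows that $(U,V)$ is a frame.

### 5.4 Filling in the Frames

Let $(U,V)=(\max F,\min F)$ and $(u,v)=(\max F',\min F')$ be frames with $u\le U$ and $v\le V$. We will build a language in stages $s=1,2,\ldots$, each with two target vectors.

For each $i$ choose $Z\in F$ with $Z_i=V_i$ and $z\in F'$ with $z_i=v_i$, and form the pair $(\max(Z,z),z)$. Add the pair $(U,u)$. Let $(Z^s,z^s)$ run periodically through these $K+1$ pairs. Then
$$Z^s,z^s\in\mathcal R,\qquad z^s\le Z^s,\qquad V\le Z^s\le U,\qquad v\le z^s\le u.\tag{5}$$
In every coordinate, each of the bounds $V,U,v,u$ is attained for infinitely many $s$.

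#### 5.4.1 Instructions and Headers

For each environment of level 1 or 2, list its countably many strategies. The list need not be effective. A strategy is *active* at stage $s$ if it is among the first $s$ in its list. In environments of level 3 all strategies are always active.

For each $s$, $j$, and $y\in\{Z^s,z^s\}$, let $\Phi(s,j,y)$ be the set given by Lemma 8 with $t=y_j$ and $\varepsilon=1/s$. The lemma applies by (2). An *instruction of stage $s$* is a map
$$I:\Omega^*\to\mathbf N^{1/s},\qquad I(\boldsymbol x)=g^\rho\bigl(\mathfrak A^{1/s}(\boldsymbol x)\bigr),\tag{6}$$
where $\rho\in\Phi(s,j,y)$ and $\mathfrak A$ is an active strategy of the $j$th environment, for some such $j$ and $y$. If $c_j=3$, all coordinates are visible, so $I$ is a constant independent of $\mathfrak A$. Hence every stage has finitely many instructions.

We have made many non-effective choices. The next lemma shows that a learner of any level can nevertheless follow the instructions.

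**Lemma 10.** *One can assign distinct binary words $h(s,I)$, called headers, to the pairs of a stage and its instruction so that the following holds.*

1. *Each header consists of pairs $00$ and $11$ followed by the pair $01$.*
2. *For all $k$ and integers $q\ge1$ there is a map $D_{k,q}:\{0,1\}^*\times\Omega^*\to N_k^{1/q}$ of level $c_k$ such that $D_{k,q}(h(s,I),\boldsymbol x)$ $(1/q)$-dominates $I_k(\boldsymbol x)$ whenever $s\ge q$.*

*Proof.* Any binary code can be brought to the required form by doubling its bits and appending $01$. If $c_k=3$, the second property holds as soon as headers are distinct. This settles the case of infinite $\Omega$.

Let $\Omega$ be finite, and fix one representation (6) of $I$. For each $k$ and $q\le s$ choose a table $\tau_{k,q}:N_j^{1/s}\to N_k^{1/q}$ such that $\tau_{k,q}(\gamma)$ $(1/q)$-dominates $g_k^\rho(\gamma)$. Choose it constant if $k$ is visible from $j$.

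The header records $s$, the number of $I$ within the stage, and all these tables as lists of numbers. If $c_j=1$, it also records a program for $\mathfrak A^{1/s}$ and a polynomial bounding its running time.

Let $c_k\le2$. The map $D_{k,q}$ reads $\tau_{k,q}$ from the header. If the table is constant, it outputs the value, which takes polynomial time. A non-constant table in a genuine header means that $c_j<c_k$, so $c_j=1$ and $c_k=2$. In this case $D_{k,q}$ runs the recorded program on $\boldsymbol x$ within the recorded time bound and applies the table. On inputs where these steps do not apply, it outputs a fixed element of the net. $\square$

#### 5.4.2 Building Blocks

Cut the positions $1,2,\ldots$ into consecutive *segments* of lengths $1,2,3,\ldots$. The first $n$ positions meet at most $2\sqrt n$ segments, each of length at most $2\sqrt n$.

Let $d_s$ be the greatest length of a header of stage $s$. Let $C_s\ge1$ bound all coordinates of points of $\mathcal R$ and all $\lambda_k$ on $\Omega\times N_k^{1/s}$. Choose positions $n_1<n_2<\cdots$, each the end of a segment, such that
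$$n_{s+1}\ge(s+1)n_s,\qquad\sqrt{n_s}\ge18(K+1)s^2C_s^2d_s.\tag{7}$$
*Stage $s$* occupies the positions in $(n_s,n_{s+1}]$.

All segments of stage $s$ are longer than $d_s$. If a segment begins with a header, we call the rest of it the *body*. By (7), for $n$ in stage $s$ the number of header positions in $(n_s,n]$ is at most
$$2d_s\sqrt n\le\frac n{sC_s}.\tag{8}$$

Stage $s$ of a sequence $\boldsymbol x$ is *$y$-legal* if each of its segments begins with some header $h(s,I)$ and, for all $k$ and all $n$ in the stage,
$$\sum_p\lambda_k\bigl(x_p,I_k(\boldsymbol x|_{p-1})\bigr)\le(n-n_s)y_k+\frac{3n}s.\tag{9}$$
Here $p$ runs over the body positions in $(n_s,n]$, and $I$ is the instruction of the segment containing $p$. By (5), a $z^s$-legal stage is $Z^s$-legal.

**Lemma 11.** *Let $y\in\{Z^s,z^s\}$, and let $\mathfrak A$ be a strategy of the $j$th environment active at stage $s$. Every string of length $n_s$ has an extension of length $n_{s+1}$ in which stage $s$ is $y$-legal and, for all $n$ in the stage, the loss of $\mathfrak A$ on the positions $(n_s,n]$ is at least*
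$$(n-n_s)y_j-\frac{5n}s.$$

*Proof.* We use Blackwell's strategy, changing the response only between segments. Let $r$ be given by (3) with $t=y_j$. We maintain a vector $Q\in\mathbb R^{K+1}$, initially zero, and write $Q^+=\max(Q,0)$.

At the start of a segment take the response $\rho\in\Phi(s,j,y)$ that Lemma 8 gives for $w=Q^+$. Append the header of the instruction (6) determined by $\rho$ and $\mathfrak A$. At each body position, with $\boldsymbol x$ the string built so far, do the following:

- put $\gamma=\mathfrak A^{1/s}(\boldsymbol x)$;
- append the outcome $\omega^\rho(\gamma)$;
- add $r(\rho,\gamma)-(2/s,\ldots,2/s)$ to $Q$.

Let $Q$ be the value at the start of a segment, and let $\Delta$ be its increment over the first $\ell$ positions of the body. The choice of $\rho$ gives $Q^+\cdot\Delta\le0$. Every coordinate of $\Delta$ is at most $3C_s\ell$ in absolute value. For the Euclidean norm we get
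$$\|(Q+\Delta)^+\|^2\le\|Q^++\Delta\|^2\le\|Q^+\|^2+9(K+1)C_s^2\ell^2.$$

Sum this over the segments of the stage up to a position $n$, the last segment possibly incomplete. The lengths $\ell$ are at most $2\sqrt n$ and their sum is at most $n$. By (7), the value of $Q$ at position $n$ satisfies
$$\|Q^+\|^2\le18(K+1)C_s^2n^{3/2}\le(n/s)^2.$$
Hence every coordinate of the sum of the vectors $r$ up to $n$ is at most $3n/s$.

Since $g^\rho(\gamma)=I(\boldsymbol x)$ and $y\ge0$, coordinates $1,\ldots,K$ give (9).

Coordinate 0 shows that the loss of $\mathfrak A^{1/s}$ on the body positions is at least $y_j$ times their number, minus $3n/s$. By (8) and $y_j\le C_s$, replacing this number by $n-n_s$ costs at most $n/s$. Replacing $\mathfrak A^{1/s}$ by $\mathfrak A$ costs at most another $n/s$. $\square$

#### 5.4.3 The Language

Let $L\subseteq\Omega^\infty$ consist of the sequences in which every stage $s$ is $Z^s$-legal and all stages $s$, with at most two exceptions, are $z^s$-legal. The first $n_1$ outcomes are arbitrary. The language is nonempty by Lemma 11. It is closed because a violation of these conditions shows on a finite prefix.

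Let $s(p)$ be the stage containing position $p$, and put
$$S(n)=\sum_{n_1<p\le n}Z^{s(p)},\qquad S'(n)=\sum_{n_1<p\le n}z^{s(p)},\qquad e(n)=\sum_{s:\,n_s<n}\frac{\min(n,n_{s+1})}s.$$
For every $q$, the terms of $e(n)$ with $s\le q$ are bounded and, by (7), the others sum to at most $3n/q$. Thus $e(n)=o(n)$.

Since $n_s/n_{s+1}\to0$, we have $S(n_{s+1})/n_{s+1}-Z^s\to0$, and similarly for $S'$. Together with (5) and the sentence after it, this gives
$$\limsup\frac{S(n)}n=U,\quad\liminf\frac{S(n)}n=V,\quad\limsup\frac{S'(n)}n=u,\quad\liminf\frac{S'(n)}n=v.\tag{10}$$

*Upper bounds.* Fix $k$ and $q$, and define a strategy $\mathfrak D$ as follows. Given $\boldsymbol x$, it looks at the observed part of the segment containing the next position. If this part begins with a word $h$ of the form described in Lemma 10, it outputs $D_{k,q}(h,\boldsymbol x)$. Otherwise it outputs a fixed element of $N_k^{1/q}$. This strategy is of level $c_k$. It needs to know neither the targets nor the numbers $n_s$.

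On a sequence from $L$ it loses at most $C_q$ at each of the first $n_q$ positions and at each header position. By (8) there are at most $e(n)$ header positions up to $n$. Elsewhere it loses at most $1/q$ more than the current instruction. Summing (9) over the stages, we get for all $\boldsymbol x\in L$
$$\mathrm{Loss}_{\mathfrak D}(\boldsymbol x|_n)\le S_k(n)+\frac nq+C_qn_q+(C_q+3)e(n).$$
For each fixed $\boldsymbol x\in L$ the same bound holds with $S'_k(n)$ in place of $S_k(n)$, up to an additive constant that accounts for the exceptional stages. As $q$ is arbitrary, (10) shows that the four complexity vectors of $L$ do not exceed $U$, $V$, $u$, and $v$, respectively.

*Lower bounds.* Let $\mathfrak A$ be a strategy of the $j$th environment. It is active from some stage $s_0$ on. Apply Lemma 11 with $y=z^s$ at every stage, against $\mathfrak A$ for $s\ge s_0$ and against any active strategy before that. We get one sequence $\boldsymbol x\in L$ such that for all $n$
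$$\mathrm{Loss}_{\mathfrak A}(\boldsymbol x|_n)\ge S'_j(n)-5e(n)-C_1n_{s_0}.$$
By (10), the non-uniform complexities are at least $u_j$ and $v_j$.

Now let $n$ belong to a stage $s>s_0$. Repeat the construction, but use the targets $Z^{s-1}$ and $Z^s$ at stages $s-1$ and $s$. The resulting sequence still belongs to $L$. Since $n_{s-1}\le n/s$, we obtain
$$\sup_{\boldsymbol x\in L}\mathrm{Loss}_{\mathfrak A}(\boldsymbol x|_n)\ge S_j(n)-5e(n)-C_1n_{s-1}=S_j(n)-o(n).$$
By (10), the uniform complexities are at least $U_j$ and $V_j$.

This proves Part 2. For Part 3 take $(u,v)=(U,V)$ and the set of prefixes of $L$. The proof of Theorem 2 is complete.

## 6 Predictability and Dimension

Fortnow and Lutz [FL05] study three quantities: predictability, deterministic predictability, and dimension. The second corresponds to a non-convex game and lies outside the scope of [KVV14]. In this section we find the joint range of all three, in all twelve versions.

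### 6.1 Comparing the Levels

**Proposition 12.** *Let $\mathfrak G_1,\ldots,\mathfrak G_K$ be polynomial-time computable games with $\inf_\gamma\lambda_k(\omega,\gamma)=0$ for all $k$ and $\omega$. Let $\mathcal R$ be their robust entropy set at a common level. Then the robust entropy set of the $3K$ environments $(\mathfrak G_k,c)$, $c=1,2,3$, is*
$$\{(z^1,z^2,z^3)\in\mathcal R^3\mid z^1\ge z^2\ge z^3\}.$$

*Proof.* The entropies of a source at one level form a point of $\mathcal R$, and additional signals can only reduce them. This gives one inclusion.

For the other, take a triple from the displayed set and check (2) for an environment $(\mathfrak G_j,c)$ and weights $a=(a^1,a^2,a^3)$. Put $b=a^1+\cdots+a^c$. The hidden terms in (1) vanish. Restricting $g$ to tuples that give the same prediction to all copies of a game, we get $B_{(j,c)}(a)\ge B_j(b)$. Therefore
$$z_j^c\le b\cdot z^c+B_j(b)\le\sum_{i=1}^3a^i\cdot z^i+B_{(j,c)}(a).\qquad\square$$

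### 6.2 The Three Games

Let $|\Omega|=M$, and let predictions be distributions $\gamma$ on $\Omega$. The *absolute-loss game* has the loss $1-\gamma(\omega)$, and the *logarithmic game* has the loss $-\log_M\gamma(\omega)$. The *simple prediction game* is the absolute-loss game restricted to point masses.

Dimension is the lower non-uniform complexity in the logarithmic game. Predictability and deterministic predictability are one minus the lower non-uniform complexities in the absolute-loss and simple games, respectively.

It is shown in [KVV14, Section 6] that the absolute-loss and logarithmic games are convex and polynomial-time computable, with the entropy hull
$$\mathcal H=\{(\alpha,\beta)\mid0\le\alpha\le1-1/M,\ f_-(\alpha)\le\beta\le f_+(\alpha)\}.$$
Here $f_-$ is the convex piecewise linear function with vertices $(1-1/i,\log_Mi)$, $i=1,\ldots,M$, and
$$f_+(\alpha)=-(1-\alpha)\log_M(1-\alpha)-\alpha\log_M\frac\alpha{M-1}.$$
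Both functions are non-decreasing, so $\mathcal H$ is a sublattice. The simple game is polynomial-time computable too.

**Proposition 13.** *At a common level, the robust entropy set of the simple, absolute-loss, and logarithmic games is the sublattice*
$$\mathcal P=\{(\theta,\alpha,\beta)\mid(\alpha,\beta)\in\mathcal H,\ \alpha\le\theta\le\min(2\alpha,1)\}.$$

*Proof.* The set $\mathcal P$ is a sublattice because each of its constraints compares one coordinate with a constant or with a non-decreasing function of another coordinate.

Let $(\theta,\alpha,\beta)$ be the entropies of a source. Proposition 4 gives $(\alpha,\beta)\in\mathcal H$, and clearly $\alpha\le\theta\le1$. Replace each prediction $\gamma$ of a rule by its most probable outcome. If this guess is wrong, then $1-\gamma(\omega)\ge1/2$. Hence $\theta\le2\alpha$, and $\mathcal R\subseteq\mathcal P$.

Conversely, let $(\theta,\alpha,\beta)\in\mathcal P$. The simple and absolute-loss games have the same generalised entropy $1-\max_\omega p(\omega)$. By Proposition 4, $\mathcal R$ contains $(\alpha,\alpha,\beta)$ and the origin.

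The source consisting of the point masses on $0$ and $1$, with constant signals, has the entropies $(1,1/2,\log_M2)$. By convexity $\mathcal R$ contains $(\theta,\theta/2,\theta\log_M2)$. The convexity of $f_-$ gives $\beta\ge2\alpha\log_M2\ge\theta\log_M2$. Therefore
$$(\theta,\alpha,\beta)=\max\bigl((\alpha,\alpha,\beta),\,(\theta,\theta/2,\theta\log_M2)\bigr)\in\mathcal R.\qquad\square$$

### 6.3 Applying the Main Theorem

Each of the twelve versions of complexity assigns to a language a point $(\theta,\alpha,\beta)$, formed by its complexities in the three games.

**Corollary 14.** *Twelve points of $\mathbb R^3$ arise in this way from a nonempty language $L\subseteq\Omega^\infty$ if and only if they all belong to $\mathcal P$ and no coordinate decreases when we pass*

- *from a lower complexity to the corresponding upper one;*
- *from a non-uniform complexity to the corresponding uniform one;*
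- *from a non-effective complexity to the effective one, or from an effective complexity to the polynomial-time one.*

*The language can be chosen compact.*

*Proof.* By Propositions 12 and 13, the robust entropy set of the nine environments consists of the non-increasing triples of points of $\mathcal P$. It is a sublattice, so its frames are exactly the pairs $(U,V)$ of its points with $V\le U$. Apply Part 2 of Theorem 2. $\square$

Corollary 50 of [KVV14] describes three two-dimensional projections of this 36-dimensional set.

## Appendix A. Rounding of Predictions

Here we prove Lemma 1. If $\Omega$ is infinite, then $c=3$ and the statement follows from the definition of tameness. Let $\Omega$ be finite.

Suppose that $\Gamma'$ is a set of bounded predictions such that every prediction is $(\varepsilon/4)$-dominated by an element of $\Gamma'$. Associate with $\gamma\in\Gamma'$ the vector $(\lfloor4\lambda(\omega,\gamma)/\varepsilon\rfloor)_{\omega\in\Omega}$. By Dickson's lemma [Dic13], any set of non-negative integer vectors of a fixed dimension has finitely many minimal elements. Choosing one prediction for each minimal vector, we get a finite $(\varepsilon/2)$-net in $\Gamma'$. We take it as $N^\varepsilon$.

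If $\lambda$ is finite-valued, we can take $\Gamma'=\Gamma$. If the game is tame, we can take an $(\varepsilon/4)$-net.

Let the game be standard and $\gamma\in\Gamma$. The predictions $\gamma'$ with $\lambda(\omega,\gamma')<\lambda(\omega,\gamma)+\varepsilon/4$ whenever $\lambda(\omega,\gamma)<\infty$ form an open neighbourhood of $\gamma$. Bounded predictions form a dense open set, so the intersection of the two sets is nonempty and open. If the game is (polynomial-time) computable, the intersection contains a (polynomial-time) computable point. Thus we can take for $\Gamma'$ the set of bounded predictions of level $c$. In particular, standard games are tame.

It remains to compute $\mathfrak A^\varepsilon$ for $c\le2$. Fix a rational $\eta>0$ and finitely many rationals $b_{\gamma,\omega}$, for $\gamma\in N^\varepsilon$ and $\omega\in\Omega$, such that
$$e^{\varepsilon/2-\lambda(\omega,\gamma)}+\eta\le b_{\gamma,\omega}\le e^{\varepsilon-\lambda(\omega,\gamma)}-\eta.$$
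Given $\boldsymbol x$, calculate the numbers $e^{-\lambda(\omega,\mathfrak A(\boldsymbol x))}$ to within $\eta$. Output the first $\gamma\in N^\varepsilon$ such that, for every $\omega$, the approximation does not exceed $b_{\gamma,\omega}$.

An element that $(\varepsilon/2)$-dominates $\mathfrak A(\boldsymbol x)$ passes this test, and any element that passes it $\varepsilon$-dominates $\mathfrak A(\boldsymbol x)$. The precision is fixed, so for $c=1$ the calculation takes polynomial time. $\square$
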